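# A universal learning curve for group operations and Latin squares

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this article we determine how well the operation of a finite group can be learnt from a given number of random examples. If the group has $n$ elements and $cn$ products are shown, the best possible test accuracy converges to an explicit function of $c$, which is the same for all groups. This function vanishes below $c_*=0.9179\ldots$, jumps to $0.689\ldots$ at $c_*$, and then approaches one exponentially fast. Every group table that fits the examples attains this accuracy, and no learner does better. The result extends to every Latin square that is known up to the names of its symbols.

## 1. Introduction

Since the experiments of Power et al. [23], small algebraic tasks have become a standard laboratory for the theory of generalization. A learner sees some entries $a\circ b=c$ of the table of a finite operation and has to predict the others. Typical operations are modular addition, modular division and the composition of permutations. The elements are presented as symbols with no internal structure, so their meaning must be inferred from the examples. In experiments, generalization appears only above a critical amount of data. Liu et al. [19] proposed to identify this amount with the least number of examples that determines a representation of the symbols. This raises a basic problem: how many examples does generalization require, and which accuracy can a given number of examples achieve?

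As an example, consider addition modulo a prime $n$. Each observed entry is a linear equation in the unknown values of three symbols, and a count of unknowns suggests that about $n$ examples should be enough. On the other hand, each symbol carries $\log n$ units of information, and Occam's razor asks for order $n\log n$ examples. Order $n\log n$ is also necessary for recovering the whole table, because two unseen symbols can be exchanged. For a non-abelian group the equations are not linear, and even the heuristic based on rank is unavailable.

The aim of this article is to solve this problem for all finite groups, with sharp constants. Suppose that the vocabulary has $N$ symbols and that $cN$ random entries are observed. Put

$$
\alpha(c)=\begin{cases}0 & \text{if } c<c_*=0.9179\ldots,\\ x^3 & \text{if } c>c_*,\end{cases}
$$

where $x$ is the largest solution of $x=1-e^{-3cx^2}$. We prove the following statements for $c\ne c_*$.

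1. With high probability, every group table that agrees with the examples has accuracy at least $\alpha(c)-o(1)$. The learner does not need to know the group.
2. If the symbols are named at random, no learner has expected accuracy above $\alpha(c)+o(1)$, even if it knows the group.
3. The same curve holds for every Latin square known up to renaming. For abelian groups it is attained in polynomial time.

For instance, as the group grows, $0.91$ examples per symbol give vanishing accuracy, $0.92$ give about $69\%$, and $1.92$ give $99\%$.

The proof assigns to each symbol a load, which measures how many examples are available to determine it. We show that the equations given by the sample have only $e^{o(n)}$ solutions on the symbols whose load is bounded away from one from above. Occam's razor then applies at negligible cost. An entropy identity shows that the resulting accuracy cannot be improved.

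## 2. Related work

Earlier rigorous work on these tasks follows two main directions. The first studies particular models. Mohamadi et al. [22] prove that permutation-equivariant kernel methods need a constant fraction of the table of modular addition, whereas quadratic networks with large margin generalize from $\tilde O(n^{5/3})$ examples. Tian [26] shows that generalizing features of a two-layer network persist with order $n\log n$ examples, for representations of bounded dimension.

The second direction concerns exact recovery. Huh [17] proposes the completion of group tables as a testbed for learning theory, and asks whether a flatness-regularized factorization succeeds with $O(n\log n)$ entries. The closest result to ours is due to Balister, Illingworth, Scott and Tamitegama [5]. They prove that a group table is determined as soon as all but one of its elements have appeared, which takes $\frac n3(\log n+O_P(1))$ random entries. We study prediction, which becomes possible a factor of order $\log n$ earlier. To our knowledge, neither its threshold nor its learning curve was known, even for modular addition. Discontinuous learning curves in other models are discussed in [16].

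The constant $c_*$ is the threshold of random 3-XORSAT [14] and of cuckoo hashing with three choices [11]. It also appears for random linear equations over a fixed finite field [3] and for uniquely extendible constraints on four values [9]. Those results have a fixed alphabet and constraints placed on arbitrary triples. Here the alphabet grows with $n$, and the triples come from a prescribed table. Dense subgraphs and balanced loads [1, 15] also govern the alignment of correlated random graphs [12, 13]. In that problem the underlying graph is itself random, whereas our table is deterministic and arbitrary.

We use several known techniques. The description of a sparse structure by coloured stubs is due to Bordenave and Caputo [7], and related entropy inequalities appear in [4]. Lemma 4.2 is a weighted form of the entropy argument of Radhakrishnan [25] and Luria [20]. Lemma 4.3 uses exhaustive sampling, as in [2]. The Frank–Wolfe method was applied to loads in [10]. Our converse is an instance of the area argument and the Maxwell construction of coding theory [21]. The main new step is Theorem 4.4, in which the size of the alphabet disappears from the count of solutions.

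## 3. Mathematical setting

### 3.1. Tables and samples

Consider three sets $V_1,V_2,V_3$ of $n$ symbols each. We assume that they are either all equal or pairwise disjoint. These two cases describe a shared vocabulary and separate vocabularies. Put $V=V_1\cup V_2\cup V_3$ and $N=|V|\in\{n,3n\}$.

**Definition 3.1.** A **table** is a set $T\subseteq V_1\times V_2\times V_3$ such that any choice of two coordinates extends to exactly one element of $T$. Its $n^2$ elements $\omega=(\omega_1,\omega_2,\omega_3)$ are called **cells**. A **relabelling** is a permutation of $V$ that preserves each $V_i$.

**Example 3.2.** If the sets $V_i$ are identified with a group of order $n$, the triples $(g,h,gh)$ form a table. Its relabellings are called group tables. The number of isomorphism classes of groups of order $n$ is at most $n^{O(\log^2 n)}$ [24]. Hence the group tables form $e^{o(n)}$ orbits under relabelling.

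**Definition 3.3.** A **sample of density $c$** is a random set $\Omega\subseteq T$ that contains each cell independently with probability $p=cN/n^2$. A **learner** maps $\Omega$, possibly at random, to a function $h\colon V_1\times V_2\to V_3$. The **accuracy** of $h$ is the fraction of cells $\omega\in T$ with $h(\omega_1,\omega_2)=\omega_3$.

We write $\lambda=pn$, so that the expected size of $\Omega$ is $\lambda n=cN$. Limits are taken as $n\to\infty$ with $c$ fixed, uniformly in the table. "With high probability" means with probability $1-o(1)$. Logarithms are natural.

A cell is *inside* $U\subseteq V$ if its three symbols belong to $U$. We denote by $m(U)$ the number of cells of $\Omega$ inside $U$. The *closure* of $U$ under $\Omega$ is obtained by repeatedly adding the third coordinate of a cell of $\Omega$ whose other two coordinates are already present.

### 3.2. The limit curve

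**Definition 3.4.** For $c,\xi\ge0$ we set

$$
g_c(\xi)=c(1-e^{-\xi})^3-1+(1+\xi)e^{-\xi},\qquad \psi(c)=\sup_{\xi\ge0}g_c(\xi),
$$

and

$$
c_*=\inf_{\xi>0}\frac{1-(1+\xi)e^{-\xi}}{(1-e^{-\xi})^3}=0.9179\ldots
$$

The function $\alpha$ is defined as in the introduction. Its value at $c_*$ plays no role.

**Lemma 3.5.** The function $\alpha$ is continuous and equal to $\psi'$ away from $c_*$. For every $C>0$,

$$
\int_0^C\alpha(c)\,dc=\psi(C)\ge C-1.
$$

If $c>c_*$, $x=\alpha(c)^{1/3}$ and $\xi=3cx^2$, then $2\xi<e^\xi-1$.

*Proof.* By definition, $\psi(c)=0$ for $c\le c_*$ and $\psi(c)>0$ for $c>c_*$. We have

$$
g_c'(\xi)=e^{-\xi}\bigl(3c(1-e^{-\xi})^2-\xi\bigr).
$$

The derivative of $\xi/(1-e^{-\xi})^2$ has the sign of $e^\xi-1-2\xi$. Hence this ratio first decreases from $+\infty$ and then increases to $+\infty$.

If $c>c_*$, then $g_c$ increases somewhere, so the ratio takes the value $3c$ exactly twice. The larger root $\xi$ is the unique maximizer of $g_c$, depends smoothly on $c$, and satisfies $2\xi<e^\xi-1$. It corresponds to the largest fixed point $x=1-e^{-\xi}$. Differentiation gives $\psi'(c)=x^3$. Finally, $\psi$ is Lipschitz, and $g_C(\xi)\to C-1$ as $\xi\to\infty$. ∎

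### 3.3. The local structure of a sample

An *incidence* is a pair $(\omega,i)$ with $\omega\in\Omega$ and $i\in\{1,2,3\}$. It has *position* $i$ and is located at the symbol $\omega_i$. The incidences are the edges of a bipartite multigraph on $\Omega\sqcup V$. Degrees, distances and neighbourhoods refer to this multigraph, whose edges are marked by their positions.

Let $\mathcal G_i$ be the following random tree, rooted at a symbol of $V_i$. For each position that a symbol can occupy, it has a Poisson number of child cells, with mean $\lambda$, in which it occupies that position. Each cell has two child symbols in its remaining positions. For both kinds of vocabulary, the total number of child cells of a symbol is Poisson with mean $3c$.

**Lemma 3.6.** For every fixed radius, the following empirical distributions converge in probability.

1. The neighbourhoods of the symbols of $V_i$ converge to that of the root of $\mathcal G_i$.
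2. Over the cells $\omega\in T$, the triples of neighbourhoods of $\omega_1,\omega_2,\omega_3$ converge to those of independent trees $\mathcal G_1,\mathcal G_2,\mathcal G_3$.
3. The same holds over the cells $\omega\in\Omega$, if the neighbourhoods are taken in $\Omega\setminus\{\omega\}$.

Averages of functions of these neighbourhoods also converge, provided that the functions are bounded by a polynomial in the degrees of the roots. With high probability, $|\Omega|=(1+o(1))\lambda n$ and all degrees are at most $\log n$.

*Proof.* At most $3n$ cells have a repeated symbol. Call a symbol exceptional if it lies in more than $\sqrt n$ of them. There are $O(\sqrt n)$ exceptional symbols. Moreover, two distinct symbols lie together in at most six cells.

Explore $\Omega$ from a bounded number of distinct non-exceptional symbols. During any bounded number of steps, the probability of meeting an exceptional symbol, a cell with a repeated symbol, or a symbol already seen is $O(n^{-1/2})$. The number of other new cells in each position is binomial with parameters $n-O(\sqrt n)$ and $\lambda/n$. Thus the explorations converge to independent copies of the stated trees.

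Applying this to one and to two uniformly chosen symbols or cells shows that the means converge and the variances vanish. For (3), we also use that conditioning on the presence of one or two cells does not affect the others. Each degree is a sum of at most three binomial variables of mean $\lambda$. Its exponential moments of every fixed order are therefore bounded, which gives uniform integrability and the bound on the degrees. Finally, $|\Omega|$ is binomial with mean $\lambda n$. ∎

We recall a special case of the formula of Bordenave, Lelarge and Salez for bipartite Galton–Watson limits.

**Theorem 3.7 ([8]).** Suppose that finite bipartite graphs converge locally to the unimodular Galton–Watson tree with degree $3$ on one side and Poisson degrees of mean $3c$ on the other. Then the fraction of vertices of the first side left uncovered by a maximum matching converges to $\max_{0\le\xi\le3c}g_c(\xi)/c=\psi(c)/c$.

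By Lemma 3.6 and the deficiency form of Hall's theorem, it follows that

$$
\frac1N\max_{U\subseteq V}\bigl(m(U)-|U|\bigr)\longrightarrow\psi(c)\quad\text{in probability.}\tag{3.1}
$$

Next, we summarize neighbourhoods by finitely many colours.

**Definition 3.8.** Fix positive integers $r$ and $\Delta$. All incidences have the same **type** of depth $0$. The **view** of depth $h$ of $(\omega,i)$ consists of $i$ and the types of depth $h$ of the other two incidences of $\omega$, in order of position. The type of depth $h+1$ of $(\omega,i)$ records, for each view of depth $h$, how many other incidences at $\omega_i$ have that view. Counts larger than $\Delta$ are replaced by $\Delta$.

The **colour** $\theta(\omega)$ of a cell is the triple of the types of depth $r$ of its incidences. The **profile** $k$ of $\Omega$ lists the numbers $k_v(i,\theta)$ of cells of colour $\theta$ that have the symbol $v$ in position $i$.

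Let $\rho_i$ be the law of the type of depth $r$ computed from the child cells of the root of $\mathcal G_i$. Put $\rho(\theta)=\rho_1(\theta_1)\rho_2(\theta_2)\rho_3(\theta_3)$. Every possible type is realized by a finite tree, so $\rho$ is positive on the finite set of possible colours. We define

$$
b(\theta)=\frac1{n\lambda^2\rho(\theta)^2},\qquad k!=\prod_{v,i,\theta}k_v(i,\theta)!,\qquad B(k)=\sum_{\omega\in T}\sum_\theta b(\theta)\prod_{i=1}^3k_{\omega_i}(i,\theta).
$$

**Lemma 3.9.** There are numbers $\pi(k)\ge0$, with $\sum_k\pi(k)\le1$, such that every $\Omega_0\subseteq T$ of size $O(n)$ and profile $k$ satisfies

$$
\mathbb P(\Omega=\Omega_0)=e^{2\lambda n+O(1)}\,\pi(k)\,k!\prod_{\omega\in\Omega_0}b(\theta(\omega)).\tag{3.2}
$$

Moreover, with high probability the profile of $\Omega$ satisfies $B(k)=(1+o(1))\lambda n$.

*Proof.* By induction, the type of depth $h+1$ determines the type of depth $h$, since a truncated sum is determined by its truncated summands. Hence the type of depth $r$ of an incidence is determined by the views of depth $r$ of the other incidences at its symbol. In particular, two incidences at $v$ with the same view belong to cells of the same colour. The multiplicities of the views at $v$ and the numbers $k_v(i,\theta)$ therefore determine each other, and their non-zero values coincide.

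Give each view at each symbol an independent Poisson multiplicity. For the view in position $i$ obtained from the colour $\theta$, take the mean $\lambda\rho(\theta)/\rho_i(\theta_i)$. These means add up to $3\lambda n$. Let $\pi(k)$ be the probability of the multiplicities corresponding to $k$. Then $\sum_k\pi(k)\le1$, and

$$
\pi(k)=\frac{e^{-3\lambda n}}{k!}\prod_{\omega\in\Omega_0}\lambda^3\rho(\theta(\omega))^2.
$$

Since $\mathbb P(\Omega=\Omega_0)=(\lambda/n)^{|\Omega_0|}e^{-\lambda n+O(1)}$, we obtain (3.2).

At the root of $\mathcal G_i$, the Mecke formula for Poisson processes gives $\mathbb E\,k_v(i,\theta)=\lambda\rho(\theta)$. By Lemma 3.6(2), $B(k)/n$ converges in probability to $\sum_\theta\lambda\rho(\theta)=\lambda$. ∎

### 3.4. Loads on symbols

**Definition 3.10.** An **allocation** gives each incidence a share $a(\omega,i)\ge0$, with $\sum_i a(\omega,i)=1$ for every $\omega\in\Omega$. The **load** $L_v$ is the sum of the shares located at $v$. We fix an allocation $a^*$ that minimizes $\sum_vL_v^2$, denote its loads by $L^*$, and put

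$$
S_t=\{v\in V:L_v^*>t\}.
$$

**Remark 3.11.** By minimality, a cell gives a positive share only to its least loaded symbols. Thus all the load of $S_t$ comes from cells inside $S_t$, and $\sum_{v\in S_t}L_v^*=m(S_t)$. For every $U\subseteq V$ it follows that

$$
m(U)-t|U|\le\sum_{v\in U}(L_v^*-t)\le m(S_t)-t|S_t|.\tag{3.3}
$$

If $t\ge1$, each symbol of $S_t$ lies in at least two cells of $\Omega$ inside $S_t$.

The optimal loads can be approximated by looking only at colours.

**Lemma 3.12.** For every $\delta>0$ there are $r$, $\Delta$ and probability vectors $(a_1(\theta),a_2(\theta),a_3(\theta))$ such that, with high probability, the loads $L$ of the allocation $a(\omega,i)=a_i(\theta(\omega))$ satisfy $\|L-L^*\|_1\le\delta N$.

*Proof.* Start with equal shares. At step $j=0,1,\ldots$, let $\hat a$ give each cell entirely to its least loaded symbol, breaking ties by position. Replace $a$ by $(1-s_j)a+s_j\hat a$, where $s_j=2/(j+2)$.

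Let $G_j=\|L\|_2^2-\|L^*\|_2^2$ before step $j$, and let $Q=\sum_v\deg(v)^2$. The loads $\hat L$ of $\hat a$ satisfy

$$
2\langle L,\hat L-L\rangle\le2\langle L,L^*-L\rangle\le-G_j,\qquad\|\hat L-L\|_2^2\le Q.
$$

Hence $G_{j+1}\le(1-s_j)G_j+s_j^2Q$, and induction gives $G_r\le4Q/(r+2)$. Since $L^*$ has minimal norm in a convex set, the loads after $r$ steps satisfy $\|L-L^*\|_2^2\le G_r$. By Lemma 3.6, $Q/N$ converges in probability to a constant. For large $r$, we therefore have $\|L-L^*\|_1\le\delta N/2$ with high probability.

The shares of a cell after $r$ steps are a function of its colour computed without truncation. Let $a_i(\theta)$ be the same function, applied to the truncated colour. This changes the shares only for cells within distance $2r$ of a symbol of degree larger than $\Delta$. For large $\Delta$, Lemma 3.6 shows that with high probability there are at most $\delta N/4$ such cells. Each of them changes $L$ by at most $2$ in the $\ell^1$ norm. ∎

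We now measure the part of the table that is reached from the heavily loaded symbols.

**Proposition 3.13.** Let $c>c_*$ and $\varepsilon>0$. There is $\gamma>0$ such that, with high probability, at least $(\alpha(c)-\varepsilon)n^2$ cells of $T$ are inside the closure of $S_{1+\gamma}$ under $\Omega$.

*Proof.* Write $S=S_{1+\gamma}$, let $F$ be its closure, and take $x,\xi$ as in Lemma 3.5. By (3.1) and (3.3), with high probability

$$
m(S)-|S|\ge(\psi(c)-\gamma-o(1))N.
$$

Delete each cell of $\Omega$ independently with probability $s=\sqrt\gamma$. Applying (3.1) to the remaining sample gives

$$
(1-s)m(S)-|S|\le(\psi((1-s)c)+o(1))N.
$$

We subtract these inequalities and use $\psi'(c)=x^3$. This gives

$$
m(S)\ge(cx^3-\zeta(\gamma)-o(1))N,\qquad\text{where }\zeta(\gamma)\to0\text{ as }\gamma\to0.\tag{3.4}
$$

Call every incidence $0$-supported. Call an incidence $(h+1)$-supported if there is another incidence $(\omega',j)$ at the same symbol such that the other two incidences of $\omega'$ are $h$-supported. A cell is $h$-supported if its three incidences are. In the limit tree an incidence is $h$-supported with probability $x_h$, where $x_0=1$ and $x_{h+1}=1-e^{-3cx_h^2}$. This sequence decreases to $x$.

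By Remark 3.11 and induction, every cell of $\Omega$ inside $S$ is $h$-supported. By Lemma 3.6(3) and (3.4), the number of $h$-supported cells that are not inside $S$ is therefore at most

$$
\bigl(c(x_h^3-x^3)+\zeta(\gamma)+o(1)\bigr)N.\tag{3.5}
$$

In the limit tree, call a cell *good* if the incidences at its two child symbols are $h$-supported for every $h$. Since degrees are finite, this happens exactly when both child symbols have a good child cell. The number of good child cells of a symbol is Poisson with mean $\xi$. In particular, the root has at least one with probability $x$.

Starting from such a root, stop at a symbol if it has at least two good child cells. Otherwise, continue at both children of its unique good child cell. This is a branching process with mean offspring $2\xi/(e^\xi-1)<1$, so it is almost surely finite. At a stopping symbol, the good child cells are $h$-supported for every $h$. Moreover, the root belongs to the closure of the stopping symbols.

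Fix $\delta\in(0,x)$. It follows that there is a radius $R$ such that, for every $h$, the root has the following property with probability at least $x-\delta$: within its neighbourhood of radius $R$, it belongs to the closure of the symbols of the $h$-supported cells. This property depends on a neighbourhood of finite radius. Let $A_h\subseteq V$ be the set of symbols that have it. By Lemma 3.6(2), with high probability at least $((x-\delta)^3-o(1))n^2$ cells of $T$ are inside $A_h$.

Every symbol of $A_h\setminus F$ is within distance $R$ of a cell counted in (3.5). By Lemma 3.6(1), there is a constant $K$, independent of $h$ and $\gamma$, such that with high probability all but $\delta N/2$ symbols have at most $K$ symbols within distance $2R$. Each cell is within distance $R$ of at most $K$ symbols of this kind. For large $h$ and small $\gamma$, (3.5) thus gives $|A_h\setminus F|\le\delta N$.

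A symbol lies in at most $3n^2/N$ cells of $T$. Hence at least $(x^3-6\delta-o(1))n^2$ cells are inside $F$, and it suffices to take $\delta<\varepsilon/6$. ∎

## 4. The space of solutions

In this section we count the ways of interpreting the symbols that explain the sample, and we derive the learning curve from this count. We fix a family $\mathcal F$ of $e^{o(n)}$ tables, which does not depend on $\Omega$. All maps between sets of symbols are required to send symbols of $V_i$ to $V_i$.

**Definition 4.1.** Given a table $T'$, a map $f$ **satisfies** the cell $\omega$ if $(f(\omega_1),f(\omega_2),f(\omega_3))\in T'$. A **solution** for $\Omega$ is a pair $(T',f)$, with $T'\in\mathcal F$ and $f\colon V\to V$, such that $f$ satisfies every cell of $\Omega$.

The map $f$ need not be injective. For a solution, the table $T'$ and the values of $f$ on a set determine the values of $f$ on its closure.

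### 4.1. Methods to count solutions

The first lemma will count the samples compatible with a given map. The second will count the maps.

**Lemma 4.2.** Let $P_1,P_2,P_3$ be disjoint sets of size $m$, and give non-negative weights $w$ to the triples in $P_1\times P_2\times P_3$. Assume that the total weight is at most $Am$, where $A\ge1$, and that the triples containing any two given elements have total weight at most $\kappa$. Then

$$
\log\sum_{\mathcal M}\prod_{\tau\in\mathcal M}w(\tau)\le m\left(\log A+\int_0^1\log(t^2+3\kappa)\,dt\right),
$$

where $\mathcal M$ ranges over the perfect matchings. The integral tends to $-2$ as $\kappa\to0$.

*Proof.* We may assume that the sum is positive. Choose $\mathcal M$ with probability proportional to its weight. The left-hand side equals $H(\mathcal M)+\mathbb E\sum_{\tau\in\mathcal M}\log w(\tau)$, where $H$ denotes entropy.

Give the elements $s\in P_1$ independent uniform marks $U_s\in[0,1]$, and reveal their triples in decreasing order of the marks. When $s$ is reached, let $Y_s$ be the total weight of the triples that contain $s$ and avoid all the triples already revealed. The chain rule and Gibbs' inequality bound the left-hand side by $\sum_s\mathbb E\log Y_s$.

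Fix $\mathcal M$ and condition on $U_s=t$. A triple through $s$ that meets three different members of $\mathcal M$ contributes to $Y_s$ with probability $t^2$. The triples that meet fewer than three members have total weight at most $3m\kappa$. Therefore

$$
\sum_s\mathbb E[Y_s\mid\mathcal M,U_s=t]\le m(At^2+3\kappa)\le mA(t^2+3\kappa).
$$

Jensen's inequality and integration over $t$ prove the bound. The limit follows by monotone convergence. ∎

**Lemma 4.3.** Fix $\beta>1$ and $\eta\in(0,1)$ with $\beta(1-\eta)>1$. Let $T'$ be a table and $S\subseteq V$. For the cells $\omega\in T$ inside $S$, let $\mu(\omega,i)\in[0,(\log n)^4/n]$ be weights whose sum at each symbol is at most one. For $f\colon S\to V$ and $v\in S$, put

$$
q_v(f)=\sum_{(\omega,i):\,\omega_i=v}\mu(\omega,i)\,\mathbf 1[f\text{ satisfies }\omega].
$$

Then, uniformly in $T'$, $S$ and $\mu$,

$$
\sum_{f\colon S\to V}\ \prod_{v\in S}\max\{q_v(f),n^{\eta-1}\}^{\beta}\le e^{o(n)}.
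$$

*Proof.* Fix $f$. Choose independent random sets $R_1,R_2,R_3\subseteq S$, including each symbol independently with probability $\sigma=n^{-\eta/4}$.

Consider $(\omega,i)$ with $\omega_i=v$, and let $j,l$ be the other two positions. If $\omega_j\in R_j$ and $\omega_l\in R_l$, place the mass $\sigma^{-2}\mu(\omega,i)$ on the unique symbol that completes $f(\omega_j),f(\omega_l)$ to a cell of $T'$. Let $\nu_v$ be the sum of these masses. The expected total mass of $\nu_v$ is at most one, and $\mathbb E\,\nu_v(f(v))=q_v(f)$.

For fixed $v$ and $i$, the cells involved have distinct $j$-th coordinates and distinct $l$-th coordinates. Their contributions are thus independent, and each is at most $n^{-1+\eta/2+o(1)}$. By Bernstein's inequality, a sum of such terms with mean at most $q$, where $q\ge n^{\eta-1}$, deviates from its mean by more than $n^{-\eta/8}q$ with probability at most $\exp(-n^{\eta/4-o(1)})$.

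By a union bound, we can choose the three sets, each of size at most $2\sigma N$, so that for every $v\in S$:

- the total mass of $\nu_v$ is at most $1+o(1)$;
- if $q_v(f)\ge n^{\eta-1}$, then $\nu_v(f(v))\ge(1-o(1))q_v(f)$.

Since $q_v(f)\le1$, we obtain

$$
\max\{q_v(f),n^{\eta-1}\}^\beta\le(1+o(1))\nu_v(f(v))+n^{-\beta(1-\eta)}.
$$

For a fixed family $\nu=(\nu_v)$, the sum of the right-hand side over the $n$ possible values of $f(v)$ is at most $1+o(1)$. Hence the maps that lead to this family contribute at most $(1+o(1))^N$. Finally, $\nu$ is determined by the three sets and the values of $f$ on them. There are $\exp(O(\sigma N\log N))=e^{o(n)}$ such choices. ∎

### 4.2. The size of the space of solutions

A symbol at which $f$ satisfies only a fraction $q$ of the cells has, in effect, about $1/q$ possible values. On the other hand, each example allocated to it is satisfied with probability about $q$. If its load exceeds one, the second effect prevails. The next theorem makes this comparison precise up to a factor $e^{o(n)}$.

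**Theorem 4.4.** Let $c,\gamma,\varepsilon>0$. With high probability, the solutions $(T',f)$ for $\Omega$ give at most $e^{\varepsilon N}$ distinct pairs $(T',f|_{S_{1+2\gamma}})$.

*Proof.* We assume $\varepsilon<1$ and prove the bound $e^{O(\varepsilon)N}$, with an implied constant that depends only on $c$. This is enough because $\varepsilon$ is arbitrary.

*Step 1: parameters and regular samples.* Put $\beta=1+\gamma/2$ and choose $\eta$ as in Lemma 4.3. Put $J=\log(1/\varepsilon)$, and choose $M>0$ with

$$
(1+\gamma)\frac{M}{M+J}\ge\beta.
$$

Next, choose $\delta>0$ such that $M\delta\le\varepsilon$ and, for large $n$,

$$
(N+1)\sum_{j\le\delta N/\gamma}\binom Nj\le e^{\varepsilon N}.
$$

Take $r$, $\Delta$ and $a_i(\theta)$ from Lemma 3.12, and let $L$ denote the corresponding loads.

Call a sample *regular* if its size $m$ and the number $B(k)$ are both $(1+o(1))\lambda n$, all its degrees are at most $\log n$, and $\|L-L^*\|_1\le\delta N$. By Lemmas 3.6, 3.9 and 3.12, we can fix the error terms so that $\Omega$ is regular with high probability.

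We have

$$
\int_0^\infty\bigl|S_t\,\triangle\,\{v:L_v>t\}\bigr|\,dt=\|L-L^*\|_1.
$$

For each regular sample we can thus select $t\in[1+\gamma,1+2\gamma]$ at which the integrand is at most $\delta N/\gamma$. Put $S(\Omega)=S_t$, which contains $S_{1+2\gamma}$. The profile determines $L$, and $L$ has at most $N+1$ superlevel sets. Hence, for a given profile, there are at most $e^{\varepsilon N}$ possible sets $S(\Omega)$.

*Step 2: weights.* Fix $T'\in\mathcal F$, the profile $k$ of a regular sample, a possible set $S$, and a map $f\colon S\to V$. At each symbol $v$, create $k_v(i,\theta)$ distinguishable stubs of position $i$ and colour $\theta$. There are $m$ stubs in each position.

A *candidate* $\tau$ is a triple of stubs, one in each position, that have a common colour and whose symbols form a cell of $T$. We write $\tau_i$ for its $i$-th symbol, and $b(\tau)$ and $a_i(\tau)$ for the numbers attached to its colour. By definition, $\sum_\tau b(\tau)=B(k)$.

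For $v\in S$, define

$$
D_v=\varepsilon+\sum_{(\tau,i)}b(\tau)(a_i(\tau)+\varepsilon),\qquad
q_v=\frac1{D_v}\sum_{(\tau,i)}b(\tau)(a_i(\tau)+\varepsilon)\,\mathbf 1[f\text{ satisfies }\tau].
$$

Both sums range over the candidates $\tau$ inside $S$ and the positions $i$ with $\tau_i=v$. Put

$$
\ell_v=-\log\max\{q_v,n^{\eta-1}\}\ge0.
$$

At most $(\log n)^3$ candidates lie over each cell, $b(\tau)=O(1/n)$, and $D_v\ge\varepsilon$ does not depend on $f$. Grouping the candidates by their cells, we can therefore apply Lemma 4.3 for large $n$. It gives

$$
\sum_{f\colon S\to V}\exp\Bigl(-\beta\sum_{v\in S}\ell_v\Bigr)\le e^{o(n)}.\tag{4.1}
$$

Give weight zero to the triples of stubs that are not candidates, and weight $w(\tau)=b(\tau)$ to the candidates that are not inside $S$. For a candidate inside $S$, put

$$
w(\tau)=b(\tau)\,\mathbf 1[f\text{ satisfies }\tau]\sum_{i=1}^3(a_i(\tau)+\varepsilon)e^{\ell_{\tau_i}}.
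$$

The candidates inside $S$ have total weight $\sum_ve^{\ell_v}q_vD_v\le\sum_vD_v$. Thus the total weight of all triples is at most

$$
(1+3\varepsilon)B(k)+\varepsilon N\le(1+O(\varepsilon))m.
$$

Two stubs in different positions determine a cell, so they lie in at most $\log n$ candidates. Each candidate has weight $O(n^{-\eta})$. Lemma 4.2, with $\kappa=o(1)$, now gives

$$
\sum_{\mathcal M}\prod_{\tau\in\mathcal M}w(\tau)\le e^{-2\lambda n+O(\varepsilon)N}.\tag{4.2}
$$

*Step 3: the weight of a compatible sample.* Call a regular sample $\Omega_0$ *compatible* if it has profile $k$, $S(\Omega_0)=S$, and $f$ satisfies all its cells inside $S$. We claim that every compatible sample satisfies

$$
\sum_{\substack{\omega\in\Omega_0\\ \omega\text{ inside }S}}\log\sum_{i=1}^3\bigl(a_i(\theta(\omega))+\varepsilon\bigr)e^{\ell_{\omega_i}}\ \ge\ \beta\sum_{v\in S}\ell_v-\varepsilon N.\tag{4.3}
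$$

Put $y_v=\min\{\ell_v,M\}$ and $z_v=(\ell_v-M-J)_+$. The term of the cell $\omega$ in (4.3) is at least

$$
\sum_ia_i(\theta(\omega))\,y_{\omega_i}+\max_iz_{\omega_i}.\tag{4.4}
$$

If the maximum vanishes, this follows from Jensen's inequality. Otherwise, the term is at least $\max_i\ell_{\omega_i}-J=M+\max_iz_{\omega_i}$, which is again at least (4.4).

We have $\max_iz_{\omega_i}\ge\sum_ia^*(\omega,i)z_{\omega_i}$. By Remark 3.11, the maxima in (4.4) thus add up to at least $\sum_{v\in S}L_v^*z_v$.

For the other part of (4.4), let $L'_v\le L_v$ be the portion of the load $L_v$ that comes from cells inside $S$. Both $L'$ and $L^*$ have sum $m(S)$ over $S$. Consequently,

$$
\sum_{v\in S}(L_v^*-L'_v)_+=\sum_{v\in S}(L'_v-L_v^*)_+\le\|L-L^*\|_1\le\delta N,
$$

and hence $\sum_{v\in S}L'_vy_v\ge\sum_{v\in S}L_v^*y_v-M\delta N$.

The left-hand side of (4.3) is therefore at least $(1+\gamma)\sum_{v\in S}(y_v+z_v)-\varepsilon N$. Since $y_v+z_v\ge\ell_vM/(M+J)$, the claim follows from the choice of $M$.

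*Step 4: summation.* Each compatible sample gives $k!$ distinct perfect matchings of the stubs, one for each way of assigning the stubs to its incidences. A matching determines the sample from which it arises. By (4.3), each of these matchings satisfies

$$
\prod_{\tau\in\mathcal M}b(\tau)\le\exp\Bigl(\varepsilon N-\beta\sum_{v\in S}\ell_v\Bigr)\prod_{\tau\in\mathcal M}w(\tau).
$$

Combining this with (3.2) and (4.2), we obtain

$$
\mathbb P(\Omega\text{ is compatible})\le\pi(k)\,e^{O(\varepsilon)N}\exp\Bigl(-\beta\sum_{v\in S}\ell_v\Bigr).
$$

We sum over $f$ by (4.1), over $S$ by Step 1, over $k$ by Lemma 3.9, and over the $e^{o(n)}$ tables $T'$. The expected number of pairs $(T',f|_{S(\Omega)})$, counted only on regular samples, is then at most $e^{O(\varepsilon)N}$. Markov's inequality completes the proof. ∎

**Corollary 4.5.** Let $c>c_*$ and $\varepsilon>0$. With high probability, there is a set $W\subseteq T$ of at least $(\alpha(c)-\varepsilon)n^2$ cells such that every solution for $\Omega$ satisfies all but at most $\varepsilon n^2$ cells of $W$.

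*Proof.* Choose $c'\in(c_*,c)$ with $\alpha(c')\ge\alpha(c)-\varepsilon/2$. Write $\Omega=\Omega'\cup\Omega''$, where the two samples are independent, $\Omega'$ has density $c'$, and $\Omega''$ has density at least $c-c'$.

By Proposition 3.13, there is $\gamma>0$ such that the set $W$ of cells inside the closure of $S_{1+2\gamma}$, computed from $\Omega'$, has the required size with high probability. For a solution for $\Omega'$, the pair $(T',f|_{S_{1+2\gamma}})$ determines which cells of $W$ are violated. By Theorem 4.4, with high probability at most $e^{\varepsilon(c-c')N/2}$ sets of violated cells arise in this way.

Conditionally on $\Omega'$, a fixed set of more than $\varepsilon n^2$ cells is missed by $\Omega''$ with probability at most $e^{-\varepsilon(c-c')N}$. A union bound proves the statement. ∎

### 4.3. Attainability and optimality of the learning curve

We can now state the main result. We identify a table with the function $V_1\times V_2\to V_3$ that it defines.

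**Theorem 4.6.** Let $\mathcal H$ be a non-empty class of tables that is closed under relabelling and has $e^{o(n)}$ orbits. For example, $\mathcal H$ may consist of all group tables of order $n$, or of all relabellings of one Latin square. Fix $c>0$ with $c\ne c_*$.

1. For every $\varepsilon>0$ and $T\in\mathcal H$, with high probability every table of $\mathcal H$ that contains $\Omega$ has accuracy at least $\alpha(c)-\varepsilon$.
2. If $T$ is a uniformly random relabelling of any fixed table $T_0$, then every learner has expected accuracy at most $\alpha(c)+o(1)$.

In particular,

$$
\lim_{n\to\infty}\ \sup_{\text{learners}}\ \min_{T\in\mathcal H}\ \mathbb E[\text{accuracy}]=\alpha(c).
$$

*Proof.* Statement (1) is trivial for $c<c_*$. For $c>c_*$, let $\mathcal F$ contain one table from each orbit. A table of $\mathcal H$ that contains $\Omega$ has the form $f^{-1}(T')$, where $f$ is a relabelling and $(T',f)$ is a solution. It predicts a cell of $T$ correctly exactly when $f$ satisfies that cell. Hence (1) follows from Corollary 4.5, applied with $\varepsilon/2$.

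For (2), let $A_n(c)$ be the largest expected accuracy of a learner on the random table $T$. This function is non-decreasing, since a learner can discard examples. By (1), applied to the orbit of $T_0$, we have $\liminf A_n(c)\ge\alpha(c)$ for $c\ne c_*$. Define

$$
\varphi_n(c)=\frac{H(T\mid\Omega)}{N\log n}.
$$

We estimate its initial value, its value for large $c$, and its derivative.

First, $\varphi_n(0)\to1$. Indeed, a set that is closed under $T_0$ and meets $V_1$ and $V_2$ has the same number of symbols in each $V_i$. Enlarging it to another closed set at least doubles this number. This is because a new symbol of $V_1$, combined with the old symbols of $V_2$, gives distinct new symbols of $V_3$. Thus $V$ is the closure of at most $2+\log_2n$ symbols. A relabelling that preserves $T_0$ is determined by its values on these symbols. The orbit of $T_0$ therefore has between $(n!)^{N/n}/n^{2+\log_2n}$ and $(n!)^{N/n}$ elements, which proves the claim.

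Second, for $C\ge1$ and large $n$,

$$
\varphi_n(C)\le3C^{-1/3}+\exp(-C^{1/3}).\tag{4.5}
$$

To see this, choose independent random sets $R_1,R_2,R_3\subseteq V$, including each symbol with probability $\sigma=C^{-1/3}$, independently of $(T,\Omega)$. Call $v$ covered if it has an incidence $(\omega,i)$ with $\omega_j\in R_j$ for both $j\ne i$. A symbol is uncovered with probability at most $(1-p\sigma^2)^n\le e^{-C\sigma^2}$. Given $\Omega$ and the three sets, a relabelling from $T$ to $T_0$ is determined by its values on these sets and on the uncovered symbols. Each value has entropy at most $\log n$, and (4.5) follows.

Third, for $u\in V_1\times V_2$, let $Y_u$ be the entry of $T$ at $u$, and let $\Omega_{-u}$ be the part of the sample at the other pairs. The entropy $H(T\mid\Omega)$ is affine in the probability of revealing each single pair. Since $Y_u$ is a function of $T$, differentiation gives

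$$
-\frac{d}{dp}H(T\mid\Omega)=\sum_uH(Y_u\mid\Omega_{-u}).
$$

The best predictions of the entries $Y_u$ from $\Omega_{-u}$ have average success probability $A_n(c)-O(p)$. By Fano's inequality and $p=cN/n^2$,

$$
-\varphi_n'(c)\le1-A_n(c)+o(1),
$$

uniformly on bounded intervals. Integrating and using Lemma 3.5, we obtain

$$
\int_0^CA_n(c)\,dc\le C-1+\varphi_n(C)+o(1)\le\int_0^C\alpha(c)\,dc+\varphi_n(C)+o(1).\tag{4.6}
$$

Suppose that $A_n(c_0)\ge\alpha(c_0)+2\delta$ along a subsequence, where $c_0\ne c_*$ and $\delta>0$. By monotonicity of $A_n$ and continuity of $\alpha$, we have $A_n-\alpha\ge\delta$ on an interval $[c_0,c_0+s]$ with $s>0$. Along this subsequence, Fatou's lemma gives

$$
\liminf\int_0^C(A_n-\alpha)\,dc\ge\delta s\qquad\text{for every }C>c_0+s.
$$

For large $C$ this contradicts (4.5) and (4.6). ∎

**Remark 4.7.** The theorem also holds for $\lfloor cN\rfloor$ uniform examples, drawn with or without replacement. Indeed, such a sample can be coupled to lie, with high probability, between samples of densities $c-\delta$ and $c+\delta$, and both statements are monotone in the sample.

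Inverting $\alpha$ gives the sample complexity. The right limit of $\alpha$ at $c_*$ is $0.689\ldots$, and every fixed positive accuracy up to this value requires $(c_*+o(1))N$ examples. A higher accuracy $x^3<1$ requires

$$
\left(\frac{-\log(1-x)}{3x^2}+o(1)\right)N
$$

examples, and in both cases these numbers suffice.

**Remark 4.8.** A learner that commutes in distribution with relabellings has the same expected accuracy on every table of an orbit. For such a learner, statement (2) applies to each fixed table. This covers, for example, networks trained by gradient methods whose token embeddings and output weights are initialized independently and identically across symbols; compare [22].

In the abelian case no search over tables is needed.

**Corollary 4.9.** There is a polynomial-time learner that, for every $c\ne c_*$ and $\varepsilon>0$, has accuracy at least $\alpha(c)-\varepsilon$ with high probability on every abelian group table.

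*Proof.* We may assume $c>c_*$. For $\omega\in V_1\times V_2\times V_3$, put

$$
u_\omega=\mathbf 1_{\omega_1}+\mathbf 1_{\omega_2}-\mathbf 1_{\omega_3}\in(\mathbb Z/n\mathbb Z)^V,
$$

and let $\Lambda$ be the span of the vectors $u_\omega$ with $\omega\in\Omega$. On the input $(v_1,v_2)$, predict $v_3$ if $u_{(v_1,v_2,v_3)}\in\Lambda$, and predict arbitrarily if there is no such $v_3$. Membership in $\Lambda$ is decidable in polynomial time by integer normal forms [18]. The true values of the symbols define a homomorphism from $(\mathbb Z/n\mathbb Z)^V$ to the group, and it vanishes on $\Lambda$. Hence every prediction of the first kind is correct.

Apply Corollary 4.5 with $\mathcal F$ consisting of one table of $\mathbb Z/n\mathbb Z$. The solutions are the homomorphisms to $\mathbb Z/n\mathbb Z$ that vanish on $\Lambda$. By duality for finite abelian groups, at least half of them are non-zero on any given vector outside $\Lambda$. Averaging over the solutions shows that $u_\omega\notin\Lambda$ for at most $2\varepsilon n^2$ cells of $W$. The accuracy is thus at least $\alpha(c)-3\varepsilon$, and $\varepsilon$ is arbitrary. ∎

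## 5. Conclusions

We have determined the optimal learning curve of a finite group operation under uniform, noiseless sampling, at every density other than the critical one. Generalization begins discontinuously at $0.9179\ldots$ examples per symbol, and any fixed accuracy below one needs only a bounded number of examples per symbol. The curve depends neither on the group nor on associativity. The proof uses only that two coordinates of a cell determine the third, and that the class contains few tables up to relabelling.

These results are statistical. The upper bound on accuracy applies to every learner, but we have shown that the curve is attained efficiently only for abelian groups. We make no claim that gradient descent, or the flatness-regularized estimator of [17], attains it.
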